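# A SHORT PROOF OF THE RANK THEOREM FOR TRIANGLE-QUERY TENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit a theorem of Vinayak, Zrnic and Hassibi on encoding the answers to triangle queries in a 3-way tensor. It gives three conditions on the encoding under which the noiseless tensor has rank equal to the number of clusters and a unique CP-decomposition. We give a short, self-contained proof. The factors are the cluster indicator vectors shifted by constants. Multiplying out one product verifies the decomposition, and adding up the factors in each mode shows that they are linearly independent. Rank and uniqueness then follow from a known elementary argument, which we include.

*Index Terms*: Triangle Queries, Tensor Rank, CP-Decomposition

## 1. INTRODUCTION

Crowd workers who cannot label items can often still compare them. In a *triangle query* [1], a worker sees three items and reports which of them belong together. Vinayak, Zrnic and Hassibi [2] assign a number to each of the five possible reports and store these numbers in a tensor. Their main theorem identifies encodings for which $K$ clusters produce a tensor of rank $K$ with a unique CP-decomposition.

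**Earlier Work:** The proof in [2] passes to a $K\times K\times K$ core tensor, looks for circulant factors, and determines them by matching Toeplitz blocks in the Fourier domain. Two of its calculations are omitted for space. Uniqueness is then deduced from Kruskal's theorem [3]. We know of no other proof of the full statement.

The closest relative of our construction is due to Boij, Migliore, Miró-Roig and Nagel [4, Section 4, Eq. (2)]. They expand $\sum_l (aX_l+b\sum_m X_m)^3$ in order to find the Waring rank of symmetric cubics. This is the symmetric case of identity (3.4) below. The uniqueness criterion we use is Jennrich's [5]. Its proof through rank-1 matrices is also known: see Király and Ziehe [6] for generic tensors, and Koiran and Oliveira [7, Appendix B].

**Our Contributions:** We prove the theorem of [2] in full, for all $K\ge2$, all cluster sizes and complex encodings (Section 3.3). The proof works directly with the entries of the tensor and uses no core tensor, circulant structure, Fourier transform or Kruskal's theorem. It also explains the hypotheses. The first two make the constant term of an expansion vanish, and the third keeps the factors from summing to zero.

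## 2. TENSORS: THE FACTS WE NEED

We work over $\mathbb C$. The tensor $\mathbf u\otimes\mathbf v\otimes\mathbf w$ has entries $u_iv_jw_k$. The *rank* of a tensor is the least number of such terms that sum to it. Its CP-decomposition is *unique* if any two shortest sums differ only by permuting the terms and rescaling the vectors within a term.

**Lemma 2.1 (Jennrich)** *Let $\mathbf U,\mathbf V,\mathbf W\in\mathbb C^{n\times K}$ each have linearly independent columns, denoted $\mathbf u_l,\mathbf v_l,\mathbf w_l$. Then $\mathbf T=\sum_{l=1}^K\mathbf u_l\otimes\mathbf v_l\otimes\mathbf w_l$ has rank $K$, and its CP-decomposition is unique.*

**Proof** (following [6, 7]). The slices of $\mathbf T$ are the matrices $\mathbf T_{(:,:,k)}=\sum_l W_{kl}\,\mathbf u_l\mathbf v_l^\top$. Since the rows of $\mathbf W$ span $\mathbb C^K$, the slices span
$$\mathcal S=\{\mathbf U\operatorname{diag}(\mathbf t)\mathbf V^\top:\mathbf t\in\mathbb C^K\}.$$
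Since $\mathbf U$ and $\mathbf V$ have full column rank, the rank of $\mathbf U\operatorname{diag}(\mathbf t)\mathbf V^\top$ is the number of nonzero entries of $\mathbf t$. Hence the matrices $\mathbf u_l\mathbf v_l^\top$ form a basis of $\mathcal S$, and up to scaling they are its only elements of rank 1.

Suppose that also $\mathbf T=\sum_{r=1}^R\mathbf u'_r\otimes\mathbf v'_r\otimes\mathbf w'_r$ with $R\le K$. The span of the $R$ matrices $\mathbf u'_r\mathbf v_r'^\top$ contains every slice, so it contains the $K$-dimensional space $\mathcal S$. Thus $R=K$, and these matrices form a basis of $\mathcal S$ consisting of rank-1 elements. After permuting and rescaling, we therefore have $\mathbf u'_l=\mathbf u_l$ and $\mathbf v'_l=\mathbf v_l$ for all $l$. Comparing coefficients in each slice gives $\mathbf w'_l=\mathbf w_l$. ■

## 3. MAIN RESULT

Let $n$ items be partitioned into $K\ge2$ nonempty clusters.

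### 3.1. The Encoding

Fix nonzero $\alpha,\beta_1,\beta_2,\beta_3\in\mathbb C$, and write $i\sim j$ when items $i$ and $j$ share a cluster. For all $i,j,k$, not necessarily distinct, the noiseless tensor of [2] has entries
$$T^*_{ijk}=\begin{cases}\alpha & \text{if } i\sim j\sim k,\\ \beta_1 & \text{if } i\sim j\not\sim k,\\ \beta_2 & \text{if } i\sim k\not\sim j,\\ \beta_3 & \text{if } j\sim k\not\sim i,\\ 0&\text{otherwise.}\end{cases}\tag{3.1}$$

### 3.2. Rank and Uniqueness

**Theorem 3.1** ([2, Theorem 3.1]) *Assume that*

1. $\beta_1\beta_2+\beta_2\beta_3+\beta_3\beta_1\ne0$,
2. $\alpha=\beta_1+\beta_2+\beta_3-K\dfrac{\beta_1\beta_2\beta_3}{\beta_1\beta_2+\beta_2\beta_3+\beta_3\beta_1}$,
3. $\beta_1+\beta_2$, $\beta_2+\beta_3$ *and* $\beta_3+\beta_1$ *are nonzero.*

*Then $\mathbf T^*$ has rank $K$, and its CP-decomposition is unique.*

### 3.3. Proof of Theorem 3.1

Let $\mathbf C$ be the $n\times K$ matrix whose columns $\mathbf c_1,\dots,\mathbf c_K$ are the indicator vectors of the clusters. These columns are linearly independent and sum to the all-ones vector $\mathbf 1$.

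**Construction:** The sum $A_{ij}=\sum_l C_{il}C_{jl}$ is the indicator of $i\sim j$, and $E_{ijk}=\sum_l C_{il}C_{jl}C_{kl}$ is the indicator of $i\sim j\sim k$. With $d=\alpha-\beta_1-\beta_2-\beta_3$, definition (3.1) therefore reads
$$T^*_{ijk}=d\,E_{ijk}+\beta_1A_{ij}+\beta_2A_{ik}+\beta_3A_{jk}.\tag{3.2}$$
Conditions 1 and 2 say that $d\,(1/\beta_1+1/\beta_2+1/\beta_3)=-K$. So $d\neq0$, and the numbers $(x,y,z)=(\beta_3,\beta_2,\beta_1)/d$ satisfy
$$\frac1x+\frac1y+\frac1z+K=0.\tag{3.3}$$
Multiplying out, and using that each row of $\mathbf C$ sums to 1, we get
$$\sum_{l=1}^K(C_{il}+x)(C_{jl}+y)(C_{kl}+z)=E_{ijk}+zA_{ij}+yA_{ik}+xA_{jk}+xyz\Big(\frac1x+\frac1y+\frac1z+K\Big).\tag{3.4}$$
The last term vanishes by (3.3), and the rest equals $T^*_{ijk}/d$ by (3.2). Hence
$$\boxed{\;\mathbf T^*=d\sum_{l=1}^K(\mathbf c_l+x\mathbf 1)\otimes(\mathbf c_l+y\mathbf 1)\otimes(\mathbf c_l+z\mathbf 1).\;}\tag{3.5}$$

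**Uniqueness:** The $K$ vectors $\mathbf c_l+x\mathbf 1$ sum to $(1+Kx)\mathbf 1$. By (3.3) and Condition 3,
$$1+Kx=-\frac xy-\frac xz=-\frac{\beta_3(\beta_1+\beta_2)}{\beta_1\beta_2}\ne0.$$
Their span thus contains $\mathbf 1$, and hence every $\mathbf c_l$, so they are linearly independent. The conditions are symmetric in $\beta_1,\beta_2,\beta_3$, so the same holds with $y$ or $z$ in place of $x$. Lemma 2.1, applied to (3.5) with $d$ absorbed into the third factors, gives both the rank and the uniqueness. ■

### 3.4. Discussion

The proof above does not depend on any of the following remarks.

1. For $K=3$ and $\beta_1=\beta_2=\beta_3=1$ we have $\alpha=2$ and $d=x=y=z=-1$, so (3.5) becomes $\mathbf T^*=\sum_l(\mathbf 1-\mathbf c_l)^{\otimes3}$. Indeed, in this case $T^*_{ijk}$ counts the clusters that contain none of $i,j,k$.

2. As uniqueness requires, our factors agree with those of [2]. There the third factor of the core tensor is given explicitly, and the first two are described by their Fourier eigenvalues. The eigenvalues called $\lambda$ and $\mu$ in [2] are $1+Kx$ and $1+Ky$.

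3. If $d\ne0$ but Conditions 1 and 2 are not imposed, the last term of (3.4) contributes only a multiple of $\mathbf 1\otimes\mathbf 1\otimes\mathbf 1$. So every encoding with $\alpha\ne\beta_1+\beta_2+\beta_3$ gives rank at most $K+1$. The analogous bound for symmetric cubics is in [4].

4. For $K\ge4$, Condition 3 can be dropped at the price of using Kruskal's theorem [3]. The *Kruskal rank* of a matrix is the largest $s$ such that every $s$ of its columns are independent. The theorem states that a $K$-term decomposition is shortest and unique if the Kruskal ranks of its three factor matrices sum to at least $2K+2$.

   Formula (3.5) does not use Condition 3. If $\beta_1+\beta_2=0$, the vectors $\mathbf c_l+x\mathbf 1$ sum to zero. Their span contains all differences $\mathbf c_l-\mathbf c_m$, so this is their only linear relation up to scaling, and their Kruskal rank is $K-1$. The other two modes behave in the same way. At most two of the sums in Condition 3 can vanish, because the $\beta_i$ are nonzero. The Kruskal ranks therefore sum to at least $3K-2\ge2K+2$.

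## 4. CONCLUSION

Under the conditions of Vinayak, Zrnic and Hassibi, the triangle-query tensor is, up to a scalar, the tensor $\sum_l\mathbf c_l\otimes\mathbf c_l\otimes\mathbf c_l$ with a constant added to the factors in each mode. Written this way, their theorem reduces to one expansion and one check of linear independence.
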